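\documentclass[paper=a4, fontsize=11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathbf Y}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1.}}

\title{Counting signed point sources: individual resolution limits and a computational barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $2s+1$ equispaced noisy Fourier samples of point sources with real positions and real amplitudes, the number detection problem asks for the fewest sources that explain the data. For $n$ sources at distances of order $\tau$, the tolerable noise is of order $\tau^{2n-2}$ in the worst case, and singular value thresholding attains this order. We study individual measurements. For almost every fixed shape of cluster with $2\le n\le s$, the tolerable noise as $\tau\to0$ is of order $\tau^\gamma$ for an integer $\gamma$. Every value from $n$ to $2n-2$ occurs on an open set of shapes, while thresholding still needs noise $O(\tau^{2n-2})$. Our main result is that, unless $\mathrm P=\mathrm{NP}$, the information in the data cannot always be extracted efficiently. For fixed $c$ and $\varepsilon>0$, it is NP-hard to distinguish data explained by $k$ sources from data that need more than $k+k^{1-\varepsilon}$ sources even when the noise level is multiplied by $2^{s^c}$. The hard instances have exponentially small noise. The proof also shows that computing the real Waring rank of a binary form is NP-hard. Doubling the number of sources removes the barrier: if $k\le s$ sources explain the data, a polynomial-time algorithm finds $2k$ sources that do so with the noise level multiplied by $(2s)^{O(k)}$, without any separation condition.
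\end{abstract}

\section{Introduction}
\subsection{Problem Setting}
Let $\mu=\sum_{j=1}^na_j\delta_{y_j}$ be a collection of point sources on the line. As in the work of Liu and Zhang \cite{LZ1}, the positions are real and the amplitudes are real numbers of either sign. Unless stated otherwise, a measure means a finite sum of this kind. We use the frequency-domain form of the imaging problem. Given a cutoff frequency $\Omega$ and an integer $s\ge1$, the measurement is
\begin{equation}\label{model}
\Y=\F\mu+\mathbf W,\qquad
(\F\mu)_l=\sum_{j=1}^na_je^{ily_j\Omega/s}\quad(-s\le l\le s),\qquad
\|\mathbf W\|_\infty\le\sigma .
\end{equation}
We call $z_j=e^{iy_j\Omega/s}$ the node of the $j$-th source.

\begin{defi}
A measure $\nu$ is $\sigma$-admissible for $\Y$ if $\|\F\nu-\Y\|_\infty\le\sigma$. The least number of atoms of a $\sigma$-admissible measure is denoted by $\N(\Y,\sigma)$.
\end{defi}

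The data determine the source number when $\N(\Y,\sigma)=n$. The computational resolution limit of \cite{LZ1} is the separation that guarantees this. The estimates for it concern the least favourable arrangement of the sources, and they leave two questions open. How much noise does a given cluster tolerate? When the data do determine the source number, can it be computed?

In statements about algorithms, $\sigma>0$ and the real and imaginary parts of $\Y$ are rational numbers written in binary. Running time is measured against the length of this input. Positions are returned through their nodes, as rational points of the unit circle.

\subsection{Literature Review}
The dependence of super-resolution on sparsity and noise was quantified by Donoho \cite{Do} for sources on a grid, and by Batenkov, Goldman and Yomdin \cite{BGY} for clusters off the grid. For number detection, Liu and Zhang \cite{LZ1,LZ2} identified the worst-case limit $\Omega^{-1}(\sigma/m_{\min})^{1/(2n-2)}$, where $m_{\min}=\min_j|a_j|$. They reduced the problem to non-linear approximation by Vandermonde vectors, and showed that thresholding the singular values of a Hankel matrix attains this order. Liu and Ammari \cite{LA} improved the constants and found the exact limit for two sources. The same exponent appears for positive sources \cite{LHA} and in several dimensions \cite{HLL}. These are guarantees for all sources with a given separation.

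A Hankel matrix has low rank whether or not the positions are real. Real positions impose the further condition that the Prony polynomial have only real roots; see Goldman, Salman and Yomdin \cite{GSY}. In algebra this is the difference between the complex and the real Waring rank of a binary form. The complex rank is computed by Sylvester's method \cite{Re}. The real rank takes different values on different open sets, as shown by Comon and Ottaviani \cite{CO} and in full by Blekherman \cite{Bl}. Our result on individual clusters brings this phenomenon into resolution theory.

Sparse approximation is NP-hard when the dictionary is part of the input \cite{Na}, and so are many problems about tensors of growing dimension \cite{HL}. Here the dictionary is fixed and has one continuous parameter. The closest hardness results known to us concern polynomial reconstruction \cite{GRS} and Reed--Solomon decoding \cite{GV,GGG}, where the input prescribes a finite set of evaluation points. We borrow from \cite{GRS} the idea of encoding a subset-sum problem as interpolation with two allowed values at each point. We do not know an earlier proof of hardness for the real rank of binary forms.

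On the algorithmic side, Chen, Kane, Price and Song \cite{CKPS} interpolate $k$-sparse signals without a separation condition, in a continuous-time model. Their error is a constant times the noise plus $\delta$ times the signal, and their output has $\mathrm{poly}(k,\log(1/\delta))$ frequencies. Our algorithm has a much larger noise factor, but it uses only $2k$ real frequencies and has no error term proportional to the signal.

\subsection{Main Results}
We first determine the noise tolerance of a cluster of fixed shape whose size $\tau/\Omega$ tends to zero (Theorem \ref{thm:exp}). For almost every shape it is of order $\tau^\gamma$, where $\gamma$ is the first order at which the moments of the cluster cannot be matched by $n-1$ real sources. Each of the values $n,n+1,\dots,2n-2$ occurs on an open set. Thus an open set of clusters can be counted down to the size $\Omega^{-1}\sigma^{1/n}$, while thresholding needs the size $\Omega^{-1}\sigma^{1/(2n-2)}$ for almost all of them.

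One would therefore like a detector that succeeds whenever the data determine the source number. We may even ask for success only when they do so by a wide margin.

\begin{defi}
Let $K\ge1$. The pair $(\Y,\sigma)$ is $K$-decisive, with source number $n$, if $\N(\Y,\sigma)=\N(\Y,K\sigma)=n<\infty$.
\end{defi}

Such data come from $n$ sources at noise level $\sigma$, and fewer sources cannot explain them even at noise level $K\sigma$. We prove the following.
\begin{itemize}
\item Fix $c\ge1$ and $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds $n$, or even approximates it within $n^{1-\varepsilon}$, on all $2^{s^c}$-decisive inputs (Theorem \ref{thm:hard} and Corollary \ref{cor:dec}).
\item If $\N(\Y,\sigma)\le k\le s$, then a $(2s)^{Ck}\sigma$-admissible measure with at most $2k$ atoms can be found in polynomial time, where $C$ is an absolute constant. In particular, $n$ can be approximated within a factor of two on all $(2s)^{Cs}$-decisive inputs (Theorem \ref{thm:alg} and Corollary \ref{cor:two}).
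\end{itemize}
So, when the noise may be inflated by a factor $2^{\mathrm{poly}(s)}$, fitting $k$-source data with $k+k^{1-\varepsilon}$ sources is NP-hard, and fitting them with $2k$ sources takes polynomial time. We leave the range between these two counts open.

The hard instances involve several length scales and a signal-to-noise ratio with polynomially many digits. We make no claim about hardness at polynomial signal-to-noise ratio or for random sources. The hardness is consistent with \cite{LZ1,LZ2}, where thresholding succeeds under a sufficient separation condition.

\subsection{Organization of this paper}
Section 2 passes from Fourier samples to multipole coefficients and derives the results on number detection. Section 3 develops the approximation theory in real Vandermonde space on which they rest. Section 4 presents the algorithm. The appendix proves an arithmetic lemma on interpolation.

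\section{Main results}
\subsection{Multipole coordinates}
Let $\phi_D(x)=(1,x,\dots,x^D)^T$ and
\[
\cR_{D,k}=\Big\{\sum_{j=1}^ka_j\phi_D(x_j):\ a_j,x_j\in\R\Big\}\subset\R^{D+1}.
\]
The next lemma is an exact counterpart, for the model \eqref{model}, of the multipole expansion in \cite{LZ1}. For $\nu=\sum a_j\delta_{y_j}$ put $\theta_j=y_j\Omega/(2s)$ and
\[
\nu^\sharp=\sum_{j:\,\cos\theta_j\ne0}a_j\cos^{2s}(\theta_j)\,\delta_{\tan\theta_j}.
\]
Every measure equals $\nu^\sharp$ for some $\nu$ with the same number of atoms and all $|\theta_j|<\pi/2$.

\begin{lem}\label{lem:T}
There is an invertible matrix $\T$ with $\|\T\|_\infty\le1$ and $\|\T^{-1}\|_\infty\le4^s$ such that
\[
(\T\F\nu)_r=\int x^r\,d\nu^\sharp,\qquad 0\le r<2s .
\]
The identity also holds for $r=2s$ if no $\cos\theta_j$ vanishes. The entries of $\T^{-1}$ are Gaussian integers, computable in time polynomial in $s$.
\end{lem}
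\begin{proof}
For $0\le r\le2s$, the function $\sin^r\theta\cos^{2s-r}\theta$ is a combination of the $e^{2il\theta}$, $|l|\le s$, whose coefficients have absolute sum at most one. Take these coefficients as row $r$ of $\T$. The inverse is read from the expansion of
$e^{2il\theta}=(\cos\theta+i\sin\theta)^{s+l}(\cos\theta-i\sin\theta)^{s-l}$.
\end{proof}

\subsection{The resolution limit of an individual cluster}
Fix a shape $\mu=\sum_{j=1}^na_j\delta_{x_j}$, with distinct $x_j$ and nonzero $a_j$. Put $\mu_\tau=\sum_ja_j\delta_{\tau x_j/\Omega}$ and
\[
E(\tau)=\inf\big\{\|\F\mu_\tau-\F\nu\|_\infty:\ \nu\text{ has at most }n-1\text{ atoms}\big\}.
\]
If $2\sigma<E(\tau)$, every measurement of $\mu_\tau$ determines its source number. If $2\sigma>E(\tau)$, some measurement does not. Let $\mathbf m_D=(m_0,\dots,m_D)^T=\sum_ja_j\phi_D(x_j)$, and define
\[
\gamma(\mu)=\min\{D:\ \mathbf m_D\notin\cR_{D,n-1}\}.
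\]
The thresholding detector of \cite{LZ2} counts the singular values of $H(\Y)=(\Y_{l+r-s})_{l,r=0}^s$ that exceed $(s+1)\sigma$.

\begin{thm}\label{thm:exp}
Let $2\le n\le s$. For almost every $(a,x)\in\R^{2n}$, we have $n\le\gamma(\mu)\le2n-2$, and there are $c,C>0$, depending on $\mu$ and $s$, such that for all small $\tau>0$
\[
c\,\tau^{\gamma(\mu)}\le E(\tau)\le C\tau^{\gamma(\mu)},
\qquad
\sigma_n\big(H(\F\mu_\tau)\big)\le C\tau^{2n-2}.
\]
Here $\sigma_n$ is the $n$-th largest singular value. Each integer from $n$ to $2n-2$ is the value of $\gamma$ on a nonempty open set.
\end{thm}
\begin{proof}
The last assertion is Proposition \ref{prop:open} below.

\step1 Any $2n-1$ distinct vectors $\phi_{2n-2}(x)$ are independent, so $\gamma\le2n-2$. Suppose that $m_0\ne0$. Let $q_0$ have degree $n-2$ and distinct real roots of large modulus. Then $t=\int xq_0\,d\mu/\int q_0\,d\mu$ is close to $m_1/m_0$. The polynomial $q=(x-t)q_0$ has $n-1$ distinct real roots and $\int q\,d\mu=0$. Lemma \ref{lem:syl} gives $\gamma\ge n$.

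\step2 Some measure with at most $n-1$ atoms has the same moments as $\mu$ up to order $\gamma-1$. Dilating it and expanding the exponentials gives $E(\tau)\le C\tau^\gamma$.

\step3 The set $\cR_{D,n-1}$ is semialgebraic, so $\overline{\cR}_{D,n-1}\setminus\cR_{D,n-1}$ is a null set. For $D\le2n-1$ the map $(a,x)\mapsto\mathbf m_D$ is a submersion, since its Jacobian is a confluent Vandermonde matrix with rescaled columns. Hence, for almost every shape, $\mathbf m_\gamma$ has a positive $\ell^\infty$ distance $\Delta$ from $\cR_{\gamma,n-1}$.

Let $\rho=\tau/(2s)\le1$. By Lemma \ref{lem:T}, the vector $(\rho^{-r}(\T\F\mu_\tau)_r)_{r\le\gamma}$ tends to $\mathbf m_\gamma$ as $\tau\to0$. The corresponding vector for a measure with at most $n-1$ atoms lies in $\cR_{\gamma,n-1}$. Therefore $E(\tau)\ge\rho^\gamma(\Delta-o(1))$.

\step4 We have $H(\F\mu_\tau)=V\,\mathrm{diag}(a_jz_j^{-s})\,V^T$, where $V$ has columns $\phi_s(z_j)$ and $z_j=e^{i\tau x_j/s}$. Every $n\times n$ minor of $V$ is $O(\tau^{n(n-1)/2})$, so $\sigma_1\cdots\sigma_n=O(\tau^{n(n-1)})$. By the Cauchy--Binet formula, the leading minor of $H(\F\mu_\tau)$ of order $n-1$ has modulus
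\[
(\tau/s)^{(n-1)(n-2)}\Big(\big|\det(m_{l+r})_{l,r=0}^{n-2}\big|+o(1)\Big).
\]
This is a lower bound for $\sigma_1\cdots\sigma_{n-1}$. The determinant is a polynomial in $(a,x)$ that is positive for positive amplitudes, so it is nonzero almost everywhere. Dividing gives the bound on $\sigma_n$.
\end{proof}

\subsection{Hardness of number detection}

\begin{thm}\label{thm:hard}
Fix $0<\varepsilon<1$ and integers $c,\lambda\ge1$. Given $k$, $\Y$ and $\sigma$ with $s=\lambda k$, it is NP-hard to distinguish between the following cases.
\begin{enumerate}
\item[(i)] Some $\sigma$-admissible measure has at most $k$ atoms, all in $[-1/\Omega,1/\Omega]$.
\item[(ii)] Every $2^{s^c}\sigma$-admissible measure on $\R$ has more than $k+s^{1-\varepsilon}$ atoms.
\end{enumerate}
\end{thm}
\begin{proof}
We reduce from \textsc{Partition} \cite{Ka}: given positive integers $w_1,\dots,w_N$ with $N\ge2$, decide whether $\sum_t\varsigma_tw_t=0$ for some signs $\varsigma_t=\pm1$.

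\step1 Apply Theorem \ref{thm:vand} with $\kappa=(14\lambda N^2)^{\lceil1/\varepsilon\rceil}$, or with any larger $\kappa$ of polynomial size. We obtain $k,D,v,B,\Delta$. Then $s=\lambda k\le\kappa^{1+\varepsilon}$, so $s^{1-\varepsilon}\le\kappa$. Also $D<2s$. Put $B_1=(1+B)^{2sk}(1+\|v\|_\infty)$ and choose a rational $\tau$ with polynomially many digits such that
\[
0<\tau\le\frac1{2sB},\qquad \tau<\frac{\Delta}{2^{s^c}4^sB_1}.
\]
Define
\[
\Y=\T^{-1}(v_0,\tau v_1,\dots,\tau^Dv_D,0,\dots,0)^T,\qquad \sigma=4^sB_1\tau^{D+1}.
\]

\step2 Suppose that the instance is solvable. Then $v=\sum_{j=1}^ka_j\phi_D(x_j)$ with $|x_j|\le B$. The moments $\sum_ja_jx_j^r$ obey the recurrence given by $\prod_j(x-x_j)$, whose coefficients have absolute sum at most $(1+B)^k$. Since $k\le D$, these moments are at most $B_1$ in modulus for $r\le2s$. Take $\nu$ with $\nu^\sharp=\sum_ja_j\delta_{\tau x_j}$. Its positions $(2s/\Omega)\arctan(\tau x_j)$ lie in $[-1/\Omega,1/\Omega]$. We have $\|\T(\F\nu-\Y)\|_\infty\le B_1\tau^{D+1}$, so $\nu$ is $\sigma$-admissible.

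\step3 Suppose that the instance is not solvable, and let $\nu$ have at most $k+\kappa$ atoms. The vector $(\tau^{-r}(\T\F\nu)_r)_{r\le D}$ lies in $\cR_{D,k+\kappa}$, so its distance from $v$ is at least $\Delta$. Hence $\|\F\nu-\Y\|_\infty\ge\tau^D\Delta>2^{s^c}\sigma$.
\end{proof}

\begin{cor}\label{cor:dec}
Fix $0<\varepsilon<1$ and an integer $c\ge1$. Suppose that a polynomial-time algorithm returns $\hat n$ with $|\hat n-n|\le n^{1-\varepsilon}$ on every $2^{s^c}$-decisive input with source number $n$. Then $\mathrm P=\mathrm{NP}$.
\end{cor}
\begin{proof}
Use the reduction above with the parameters $\varepsilon/2$, $c+2$ and $\lambda=1$. By increasing $\kappa$ we may assume that $s\ge5$ and $s^{1-\varepsilon/2}>2(2s+1)^{1-\varepsilon}$. Let $K=2^{s^c}$, so that $K^{4s+3}\le2^{s^{c+2}}$.

The vector $\T\Y$ is real, so $\N(\Y,0)\le2s+1$. The integers $\N(\Y,K^j\sigma)$ are nonincreasing in $j$ and therefore drop at most $2s+1$ times. Hence a majority of the inputs $(\Y,K^j\sigma)$, $0\le j\le4s+2$, are $K$-decisive. Run the algorithm on all of them, stopping it at its time bound, and take the median of the answers. The median is at most $k+(2s+1)^{1-\varepsilon}$ in case (i) and exceeds this value in case (ii).
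\end{proof}

\begin{remark}\label{rem:complex}
The data constructed above satisfy $\Y_{-l}=\overline{\Y_l}$. For such data, replacing complex amplitudes by their real parts does not increase $\|\F\nu-\Y\|_\infty$. Theorem \ref{thm:hard} and Corollary \ref{cor:dec} therefore also hold for line spectral estimation with complex amplitudes and real positions.
\end{remark}

\section{Non-linear approximation in real Vandermonde space}
This section concerns the distance from a vector to $\cR_{D,k}$. Apart from the bound on the positions, this is the approximation problem at the centre of \cite{LZ1}. We turn it into the search for a polynomial with real roots in a prescribed congruence class, and then show that real roots can enforce binary choices.

\subsection{Notations and Preliminaries}
Let $\cP_k$ be the space of real polynomials of degree at most $k$, with $\cP_{-1}=\{0\}$. We identify a polynomial with its coefficient vector, and $\|\cdot\|_1,\|\cdot\|_2$ are the norms of that vector. For $v\in\R^{D+1}$ and $k\le D$ let
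\[
M_k(v)=(v_{l+r})_{0\le l\le D-k,\ 0\le r\le k}.
\]
If $f$ is the functional on $\cP_D$ with $f(x^r)=v_r$, then $(M_k(v)q)_l=f(x^lq)$. The first lemma is the classical criterion of Prony and Sylvester.

\begin{lem}\label{lem:syl}
If $\ker M_k(v)$ contains a polynomial of degree $k$ with distinct real roots $x_1,\dots,x_k$, then $v=\sum_ja_j\phi_D(x_j)$ for some real $a_j$. If $v\in\overline{\cR}_{D,k}$, then $\ker M_k(v)$ contains a nonzero polynomial without non-real zeros.
\end{lem}
\begin{proof}
In the first case $f$ annihilates every element of $\cP_D$ that vanishes at all the $x_j$, so it is a combination of the evaluations at these points. For the second assertion take $\prod_j(x-x_j)$ if $v\in\cR_{D,k}$. For a limit of such vectors, normalize these polynomials, pass to a convergent subsequence and apply Hurwitz's theorem.
\end{proof}

Let $G$ and $Q$ be coprime real polynomials with $d=\deg G\ge2$. Let $k\ge d$ and $D=d+k-2$. Define $f(p)$ to be the coefficient of $x^{d-1}$ in the remainder of $pQ^{-1}$ modulo $G$, and put
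\[
v(G,Q,k)=\big(f(x^r)\big)_{r=0}^D .
\]

\begin{lem}\label{lem:cong}
For $v=v(G,Q,k)$ and $-1\le\kappa\le d-2$,
\[
\ker M_{k+\kappa}(v)=\{q\in\cP_{k+\kappa}:\ q\equiv bQ \ (\mathrm{mod}\ G)\text{ for some }b\in\cP_\kappa\}.
\]
\end{lem}
\begin{proof}
Let $b$ be the remainder of $qQ^{-1}$ modulo $G$. If $b=0$, all the $f(x^lq)$ vanish. Otherwise the first $l$ with $f(x^lq)\ne0$ is $l=d-1-\deg b$. The rows of $M_{k+\kappa}(v)$ correspond to $0\le l\le d-2-\kappa$.
\end{proof}

\subsection{Clusters with a prescribed exponent}

\begin{prop}\label{prop:open}
Let $2\le n\le D\le2n-2$. Then $\gamma(\mu)=D$ on a nonempty open set of shapes with $n$ atoms.
\end{prop}
\begin{proof}
Let $S=\prod_{j=2}^{n-1}(x-j)$, $P=(x^2-1)S$ and $q=(x-n-1)S+\eta$. For small $\eta\ne0$, the polynomial $q$ has $n-1$ simple real roots and is coprime to $P$. Moreover $P-q=(x^2-x+n)S-\eta$ has $n-2$ real roots and one non-real pair. Let $G$ be a real divisor of $P-q$ of degree $d=D-n+2$ that vanishes at this pair. It is coprime to $P$. Put $v=v(G,P,n)$.

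By Lemma \ref{lem:cong} with $\kappa=0$ and Lemma \ref{lem:syl}, $v$ is the moment vector of a measure $\mu_0$ supported on the roots of $P$. By Lemma \ref{lem:cong} with $\kappa=-1$, every element of $\ker M_{n-1}(v)$ is divisible by $G$. Hence $v\notin\overline{\cR}_{D,n-1}$. So $\mu_0$ has exactly $n$ atoms, and $\gamma\le D$ near $\mu_0$.

Since $q\equiv P$ modulo $G$, we also have $\int x^lq\,d\mu_0=0$ for $0\le l\le D-n$. These conditions on $\cP_{n-1}$ are independent, because the $n\times n$ moment matrix of $\mu_0$ is invertible. For $\mu$ near $\mu_0$ the corresponding conditions therefore have a solution near $q$, which again has $n-1$ simple real roots. Lemma \ref{lem:syl} gives $\mathbf m_{D-1}\in\cR_{D-1,n-1}$, so $\gamma\ge D$.
\end{proof}

\subsection{Hardness of the approximation problem}
Fix an instance $w_1,\dots,w_N$ of \textsc{Partition} and an integer $\kappa\ge1$. In this subsection, polynomial bounds are in terms of $\kappa$ and the length of the instance. Put
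\[
L=2(N+1)\kappa+1,\qquad J=(N-1)L-1 .
\]
The following lemma encodes the instance as an interpolation problem which remains unsolvable, in the negative case, when a denominator of degree $\kappa$ is allowed.

\begin{lem}\label{lem:interp}
One can compute in polynomial time a set $X$ of $NL$ positive integers and nonzero integers $c_x$, $x\in X$, with the following properties.
\begin{enumerate}
\item[(a)] If the instance is solvable, some $A\in\cP_J$ satisfies $|A(x)|=|c_x|$ for all $x\in X$.
\item[(b)] If some nonzero pair $(a,b)\in\cP_{J+\kappa}\times\cP_\kappa$ satisfies $|a(x)|=|c_xb(x)|$ for all $x\in X$, then the instance is solvable.
\end{enumerate}
\end{lem}
\begin{proof}
See the appendix.
\end{proof}

We shall use twice the following fact. The nonzero singular values of an integer matrix $M$ of rank $\rho$ are at least $\|M\|_2^{-\rho}$, since the product of their squares is a positive integer.

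\begin{thm}\label{thm:vand}
One can compute in polynomial time integers $k\le14N^2\kappa$ and $D\in[k,2k)$, a vector $v\in\mathbb Q^{D+1}$, and rationals $B\ge1$ and $\Delta>0$ with the following properties.
\begin{enumerate}
\item[(a)] If the instance is solvable, then $v=\sum_{j=1}^ka_j\phi_D(x_j)$ with $a_j\in\R$ and $x_j\in[-B,B]$.
\item[(b)] Otherwise $\|v-v'\|_\infty\ge\Delta$ for every $v'\in\cR_{D,k+\kappa}$.
\end{enumerate}
\end{thm}
\begin{proof}
The construction rests on the observation that $\alpha(t-1)^3+\beta(t+1)^3$ has non-real zeros whenever $\alpha\beta\ne0$. We place a small perturbation of this family of cubics at each point of $X$.

\step1 \emph{Construction.} Let $a_0(z)=\prod_{l=1}^J(2z+2l+1)$. At the points $-1,\dots,-J-1$ it alternates in sign and has modulus at least one. By Lagrange interpolation we can compute an integer $\Lambda>\max_x|c_x|$, with polynomially many digits, such that any $A$ as in Lemma \ref{lem:interp}(a) satisfies $|A|\le\Lambda-2$ at these points. The numbers
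\[
u_x^\pm=\Lambda a_0(x)\pm c_x
\]
are positive integers, and $u_x^+\ne u_x^-$. For parameters $0<h\le\eta\le1/4$, to be fixed below, put
\[
U_\pm(t)=(t\mp1)^3-\eta^2(t\mp1),\qquad
G_x=u_x^+U_+-u_x^-U_-,\qquad
Q_x=u_x^+u_x^-(U_--U_+).
\]
Then $G_x$ is a cubic with leading coefficient $2c_x$, and $\deg Q_x\le2$. The two are coprime, since they span the same space as $U_+$ and $U_-$. Define $G$ and $Q$ by
\[
G(z)=\prod_{x\in X}G_x\Big(\frac{z-x}h\Big),\qquad
\frac{Q(z)}{G(z)}=\sum_{x\in X}\frac{Q_x}{G_x}\Big(\frac{z-x}h\Big).
\]
Let $d=3NL$, $k=d+J$ and $D=d+k-2$. Then $k\le4NL\le14N^2\kappa$ and $\kappa\le d-2$.

Below, $B$ is an integer with polynomially many digits that is independent of $\eta$ and $h$. It is taken large enough for the finitely many estimates in which it appears. Each of them only requires $B$ to exceed an explicit bound computed from $X$, $c_x$, $\Lambda$, $J$ and $\kappa$. We then set
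\[
\eta=2^{-14}B^{-5},\qquad h=\eta^4 .
\]
The zeros of $G_x$ lie in $|t|<B$, so those of the corresponding factor of $G$ lie in $|z-x|<1/4$. Hence $G$ and $Q$ are coprime, $\deg G=d$ and $\deg Q<d$. We take $v=v(G,Q,k)$.

\step2 \emph{Local form.} Let $(a,b)\in\cP_{J+\kappa}\times\cP_\kappa$ and $q=aG+bQ$. For $x\in X$ put
\[
H_x(t)=G_x(t)\,\frac{q(x+ht)}{G(x+ht)},\qquad |t|\le3 .
\]
This function is analytic, real for real $t$, and has the same zeros as $q(x+ht)$. Since $Q_{x'}/G_{x'}$ vanishes at infinity, the summand of $Q/G$ indexed by $x'$ is $O(h)$ on $|z-x'|\ge1/4$, with a constant that has polynomially many digits. Also $a(x+ht)-a(x)$ and $b(x+ht)-b(x)$ are $O(h\|(a,b)\|_2)$ in the same sense. So $H_x$ is close to $a(x)G_x+b(x)Q_x$, that is,
\begin{equation}\label{local}
|H_x(t)-\alpha_xU_+(t)-\beta_xU_-(t)|\le Bh\,\|(a,b)\|_2,\qquad|t|\le3,
\end{equation}
where
\[
\alpha_x=u_x^+\big(a(x)-u_x^-b(x)\big),\qquad
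\beta_x=-u_x^-\big(a(x)-u_x^+b(x)\big).
\]

\step3 \emph{Solvable instances.} Take $a=\Lambda a_0+A$ and $b=1$, so that $\|(a,b)\|_2\le B$ and $\deg q\le k$. For each $x\in X$, one of $\alpha_x,\beta_x$ is zero and the other is a nonzero integer. The values $U_\pm(\pm1+\theta\eta)=\eta^3(\theta^3-\theta)$ at $\theta=-2,-\frac12,\frac12,2$ alternate in sign and have modulus at least $3\eta^3/8>B^2h$. By \eqref{local}, $q$ has three distinct real zeros within $3h$ of $x$.

On $[-J-1,-1]$ the polynomial $G$ has no zero and $|Q/G|\le Bh<1$. Thus $q/G=a+Q/G$ has the sign of $a_0$ at $-1,\dots,-J-1$, which gives $J$ further zeros. So $q$ has $d+J=k$ distinct real zeros, all in $[-B,B]$. Lemmas \ref{lem:cong} and \ref{lem:syl} prove (a).

\step4 \emph{Unsolvable instances: a non-real zero.} We claim that every $q\in\ker M_{k+\kappa}(v)$ vanishes at a point $z_0$ with
\begin{equation}\label{zero}
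|z_0|\le B,\qquad \operatorname{Im}z_0\ge h/(4B).
\end{equation}
This is trivial for $q=0$. Otherwise Lemma \ref{lem:cong} gives $q=aG+bQ$ with $(a,b)$ as in Step 2, and we normalize $\|(a,b)\|_2=1$.

For any choice $u_x\in\{u_x^+,u_x^-\}$, the linear map $(a,b)\mapsto(a(x)-u_xb(x))_{x\in X}$ is injective. Indeed, a nonzero element of its kernel would give the pair $(a-\Lambda a_0b,\,b)$ in Lemma \ref{lem:interp}(b). The map has an integer matrix with entries of polynomial length, so the image of a unit vector has a coordinate of modulus at least $1/B$. Choose each $u_x$ to minimize $|a(x)-u_xb(x)|$. We obtain a point $x\in X$ at which
\[
1/B\le|\alpha_x|,\,|\beta_x|\le B .
\]
Let $\alpha,\beta$ be the real cube roots of $\alpha_x,\beta_x$. By \eqref{local} and the definition of $U_\pm$, on $|t|\le3$ the function $H_x$ differs by at most $2B\eta$ from
\[
\Gamma(t)=\alpha^3(t-1)^3+\beta^3(t+1)^3=\prod_{\zeta^3=1}\big(\alpha(t-1)+\zeta\beta(t+1)\big).
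\]
The two factors with $\zeta\ne1$ vanish at conjugate points $t_0,\bar t_0$, where
\[
|t_0|\le\sqrt3,\qquad
\operatorname{Im}t_0=\frac{\sqrt3\,|\alpha\beta|}{\alpha^2-\alpha\beta+\beta^2}\ge\frac1{2B}.
\]
The third factor is real. Let $\rho=1/(4B)$. The circle $|t-t_0|=\rho$ lies in $|t|\le3$ and is at distance at least $\rho$ from every zero of $\Gamma$. Each factor has a coefficient of modulus at least $|\alpha|$. If its leading coefficient has modulus at least $|\alpha|/4$, the factor is at least $\rho|\alpha|/4$ in modulus on the circle. Otherwise it is at least $|\alpha|/4$ there. Consequently
\[
|\Gamma|\ge|\alpha|^3\rho^3/64\ge2^{-12}B^{-4}>2B\eta
\]
on the circle. By Rouch\'e's theorem $H_x$ has a zero inside it, which proves \eqref{zero}.

\step5 \emph{Unsolvable instances: the distance.} Let $v'\in\cR_{D,k+\kappa}$. By Lemma \ref{lem:syl}, $\ker M_{k+\kappa}(v')$ contains a polynomial $p$ with $\|p\|_2=1$ and no non-real zeros. Let $q$ be the orthogonal projection of $p$ onto $\ker M_{k+\kappa}(v)$. We have $M_{k+\kappa}(v)p=M_{k+\kappa}(v-v')p$. Clearing the denominators of $v$ and using the bound on nonzero singular values, we get
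\[
\|p-q\|_2\le B_2\|v-v'\|_\infty ,
\]
where $B_2$ is computable from $v$ and has polynomially many digits. Let $z_0$ be a zero of $q$ as in \eqref{zero}. For real $t$ we have $|z_0-t|\ge h(1+|t|)/(16B^2)$, as one sees by treating $|t|\le2B+1$ and $|t|>2B+1$ separately. Factoring $p$ gives
\[
\Big(\frac h{16B^2}\Big)^{k+\kappa}\le|p(z_0)|=|(p-q)(z_0)|\le(2B)^{k+\kappa}B_2\|v-v'\|_\infty .
\]
This proves (b) with $\Delta=B_2^{-1}\big(h/(32B^3)\big)^{k+\kappa}$.
\end{proof}

The real Waring rank of a binary form of degree $D$ is the least number of $D$-th powers of real linear forms of which it is a real linear combination.

\begin{cor}
Fix $0<\varepsilon<1$. Given $k$ and the list of coefficients of a rational binary form, it is NP-hard to distinguish real Waring rank at most $k$ from real Waring rank greater than $k+k^{1-\varepsilon}$.
\end{cor}
\begin{proof}
Associate with $v$ the form $\sum_r\binom Drv_r\xi_1^{D-r}\xi_2^r$. The vector $\phi_D(x)$ corresponds to $(\xi_1+x\xi_2)^D$, and $\xi_2^D$ is a limit of multiples of such powers. So the rank is at most $k$ if $v\in\cR_{D,k}$, and exceeds $k+\kappa$ if $v\notin\overline{\cR}_{D,k+\kappa}$. Apply Theorem \ref{thm:vand} with $\kappa=(14N^2)^{\lceil1/\varepsilon\rceil}$.
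\end{proof}

\section{An algorithm with twice as many sources}
By Theorem \ref{thm:hard}, we cannot expect to find a polynomial of degree $k$ with unimodular roots that nearly annihilates the data. We look instead for one that is pointwise dominated by the near-annihilators. A greedy procedure finds such a polynomial, and a division theorem shows that its square is a near-annihilator.

\subsection{The algorithm}
In this section polynomials have complex coefficients, and $C$ denotes absolute constants. Let $1\le k\le s$. Define a functional $\cL$ on polynomials of degree at most $2s$ by $\cL(z^r)=\Y_{r-s}$. For $\deg g\le k$ put
\[
\|g\|_*^2=\|g\|_2^2+\sigma^{-2}\sum_{l=0}^{k-1}|\cL(z^lg)|^2,\qquad
\psi(z)=\max_{\|g\|_*\le1}|g(z)| .
\]
If $g_0,\dots,g_k$ is an orthonormal basis for this norm, then $\psi^2=\sum_i|g_i|^2$. On the disc $\mathbb D=\{|z|\le3\}$ we have
\begin{equation}\label{psi}
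1/\|1\|_*\le\psi\le4^k .
\end{equation}
The algorithm has three stages. The first is a variant of the weighted Leja construction \cite{ST}.
\begin{enumerate}
\item Set $q_0=1$. For $i=0,\dots,k-1$, find $\zeta_i\in\mathbb D$ at which $|q_i|/\psi$ is at least half its maximum on $\mathbb D$. Let $t_i$ be a point of the unit circle nearest to $\zeta_i$, and set $q_{i+1}=(z-t_i)q_i$.
\item Perturb the roots of $q_k^2$ to distinct rational points of the unit circle, so that the resulting monic polynomial $F$ satisfies $\|F-q_k^2\|_1\le\sigma/(\sigma+\|\Y\|_\infty)$.
\item Use the roots of $F$ as nodes, and solve for the complex amplitudes that reproduce the first $2k$ entries of $\Y$. Return the measure $\nu$ with these nodes and the real parts of these amplitudes.
\end{enumerate}

\begin{thm}\label{thm:alg}
Let $1\le k\le s$. The algorithm can be carried out in polynomial time, and $\nu$ has at most $2k$ atoms. If $\N(\Y,\sigma)\le k$, then
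\[
\|\F\nu-\Y\|_\infty\le(2s)^{Ck}\sigma .
\]
\end{thm}

\subsection{Analysis of the algorithm}
We use two classical results.

\emph{Pommerenke's inequality} \cite{Po}. If $\Sigma\subset\mathbb C$ is compact and connected with positive diameter, and $\deg p\le k$, then $\max_\Sigma|p'|\le\frac{ek^2}{2\operatorname{cap}\Sigma}\max_\Sigma|p|$. Since $\operatorname{cap}\Sigma\ge\frac14\operatorname{diam}\Sigma$, the factor is at most $6k^2/\operatorname{diam}\Sigma$.

\emph{Skoda's division theorem} \cite{Sk}, in one variable. Let $g_0,\dots,g_k$ and $f$ be holomorphic on a plane domain, with $k\ge1$. Let $\psi^2=\sum_i|g_i|^2$ and $\alpha>1$. If $I=\int|f|^2\psi^{-2\alpha-2}$ is finite, then $f=\sum_ig_if_i$ for holomorphic $f_i$ with $\int\sum_i|f_i|^2\psi^{-2\alpha}\le\frac\alpha{\alpha-1}I$. The integrals are with respect to area. Applying it to a power of a dominated function, as we do, is the idea behind the Brian\c con--Skoda theorem \cite{BS}.

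The next lemma says that each greedy choice can replace one of the true nodes.

\begin{lem}\label{lem:exch}
Let $p$ be monic, with $1\le\deg p\le k$ and all roots on the unit circle. Suppose that $i<k$ and $|q_ip|\le K\psi$ on $\mathbb D$. Then $p$ has a root $t$ such that
\[
\Big|q_{i+1}(z)\frac{p(z)}{z-t}\Big|\le72k^2K\psi(z),\qquad z\in\mathbb D .
\]
\end{lem}
\begin{proof}
Write $\zeta=\zeta_i$. If $p(\zeta)=0$, then $t_i=\zeta$ and we take $t=\zeta$. Otherwise let $\Sigma$ be the component of $\{|p|\le|p(\zeta)|\}$ that contains $\zeta$. At any point where $p\ne0$, the modulus $|p|$ decreases along some short segment. So the minimum of $|p|$ on $\Sigma$ is attained at a root $t$.

Put $\rho=|\zeta-t|$ and $A=6k^2/\rho$. Since $|\zeta-t_i|\le\rho$, we have $|t_i-t|\le2\rho$. If $|z-t|\ge1/A$, then $|z-t_i|\le(1+12k^2)|z-t|$, and the assertion follows from the hypothesis.

Suppose that $|z-t|<1/A$. Repeated use of Pommerenke's inequality gives $|p^{(l)}(t)|\le A^l|p(\zeta)|$. Taylor's formula at the root $t$ then gives $|p(z)/(z-t)|\le2A|p(\zeta)|$. Moreover $|z-t_i|\le3\rho$, and by the choice of $\zeta$,
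\[
\frac{|q_i(z)|}{\psi(z)}\le\frac{2|q_i(\zeta)|}{\psi(\zeta)}\le\frac{2K}{|p(\zeta)|}.
\]
The product of these three bounds is $72k^2K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Let $\mu$ be a $\sigma$-admissible measure with distinct nodes $z_1,\dots,z_k$, where zero amplitudes are allowed. Put $\cL_0(g)=\sum_ja_jz_j^{-s}g(z_j)$ and $p=\prod_j(z-z_j)$. Then
\begin{equation}\label{LL}
|\cL(g)-\cL_0(g)|\le\sigma\|g\|_1,\qquad\deg g\le2s .
\end{equation}

\step1 Since $\cL_0$ vanishes on multiples of $p$, we have $\|p\|_*\le\sqrt{k+1}\,2^k\le4^k$. Hence $|p|\le4^k\psi$. Applying Lemma \ref{lem:exch} $k$ times, and removing one root of $p$ each time, we obtain
\[
|q_k|\le K_0\psi\quad\text{on }\mathbb D,\qquad K_0=(288k^2)^k .
\]

\step2 Apply Skoda's theorem on $|z|<3$ to $f=q_k^2$ with $\alpha=1+\frac1{2k}$. By the inequality between geometric and arithmetic means,
\[
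I\le K_0^4\int_{\mathbb D}\psi^{-1/k}\le4K_0^4\int_{\mathbb D}|p|^{-1/k}
\le\frac{4K_0^4}k\sum_{j=1}^k\int_{\mathbb D}\frac1{|z-z_j|}\le CK_0^4 .
\]
By \eqref{psi} and the mean value inequality, $q_k^2=\sum_ig_if_i$ with $|f_i|\le(2k)^{Ck}$ on $|z|\le2$.

\step3 For $0\le l\le2s$, let $r_{i,l}$ be the polynomial of degree less than $k$ that interpolates $z^lf_i$ at $z_1,\dots,z_k$. Cauchy's formula on $|z|=1+1/s$ bounds the divided differences of order $m$ of $z^lf_i$ by $2e^2s^{m+1}(2k)^{Ck}$. The Newton basis polynomial of degree $m$ has $\ell^1$ norm at most $2^m$. So $\|r_{i,l}\|_1\le(2s)^{Ck}$.

By \eqref{LL} and $\|g_i\|_*=1$, we have $|\cL_0(z^mg_i)|\le(1+\sqrt{k+1})\sigma$ for $0\le m<k$. Therefore
\[
|\cL_0(z^lq_k^2)|=\Big|\sum_i\cL_0(g_ir_{i,l})\Big|\le(2s)^{Ck}\sigma .
\]
Together with \eqref{LL} and the choice of $F$, this gives
\begin{equation}\label{ann}
|\cL(z^lF)|\le(2s)^{Ck}\sigma,\qquad0\le l\le2s-2k .
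\end{equation}

\step4 Let $\tilde\nu$ be the complex measure found in the third stage. The sequence $\Y-\F\tilde\nu$ begins with $2k$ zeros. It satisfies the linear recurrence with characteristic polynomial $F$, with a right-hand side bounded by \eqref{ann}. Factor the recurrence into $2k$ recurrences of first order. Each has a unimodular coefficient and zero initial value, so solving it multiplies the bound by at most $2s$. Hence $\|\Y-\F\tilde\nu\|_\infty\le(2s)^{Ck}\sigma$. Since $\mu$ is real, $\|\F\nu-\F\mu\|_\infty\le\|\F\tilde\nu-\F\mu\|_\infty$, as in Remark \ref{rem:complex}. The error bound follows.

\step5 It remains to bound the running time. The function $\psi^2$ is a polynomial in $\operatorname{Re}z$ and $\operatorname{Im}z$ with rational coefficients, obtained by inverting the Gram matrix of $\|\cdot\|_*$. Let $\ell$ be the input length. By \eqref{psi}, the function $|q_i|^2/\psi^2$ has Lipschitz constant at most $2^{\mathrm{poly}(\ell)}$ on $\mathbb D$, and its maximum is at least its value at $0$, which is at least $16^{-k}$. Neither bound depends on the unimodular roots of $q_i$.

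Sentences of the first-order theory of the reals with a fixed number of variables are decidable in polynomial time \cite{BPR}. Bisection therefore locates a maximizer within $2^{-\mathrm{poly}(\ell)}$. Round it to a point $\zeta_i=\varrho t_i$, with $\varrho\in[0,3]$ rational and $t_i$ a rational point of the circle. The required precision is bounded by one polynomial in $\ell$ for all $i$, so the lengths of the $t_i$ do not grow. The second stage needs only polynomial precision, and the third is linear algebra over $\mathbb Q(i)$.
\end{proof}

\begin{cor}\label{cor:two}
There are an absolute constant $C$ and a polynomial-time algorithm which, on every $(2s)^{Cs}$-decisive input with source number $n$, returns an integer in $[n,2n]$.
\end{cor}
\begin{proof}
Take for $C$ an integer for which Theorem \ref{thm:alg} holds. Return $0$ if $\|\Y\|_\infty\le\sigma$. Otherwise run the algorithm for $k=1,\dots,s$, and return $2k$ for the first $k$ whose output is $(2s)^{Cs}\sigma$-admissible. Then $n\le2k$ because the input is decisive, and $k\le n$ by Theorem \ref{thm:alg}. If no $k$ succeeds, then $n>s$. Also $n\le2s+1$, since the vectors $\F\nu$ span a real space of dimension $2s+1$. In that case return $2s+1$.
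\end{proof}

\section{Appendix: Proof of Lemma \ref{lem:interp}}
Each weight $w_t$ is represented by a block of $L$ points. Congruences between the points will force the signs within a block to be almost constant.

\step1 \emph{The points.} Label the points by pairs $(t,l)$ with $1\le t\le N$ and $l\in\mathbb Z/L\mathbb Z$. For each $t$ and each $j\in\mathbb Z/L\mathbb Z$, the pairs $\{(t,l),(t,l')\}$ with $l\ne l'$ and $l+l'=j$ form a matching $\mathcal G_{t,j}$. Every pair of labels in block $t$ belongs to exactly one of these $L$ matchings. Choose a map $\pi_{t,j}$ from the set of all labels to $\{1,\dots,NL\}$ that identifies two distinct labels exactly when they form a pair of $\mathcal G_{t,j}$.

For any assignment $\pi$ of positive integers to the labels, the integers
\[
\varrho_{t,l}(\pi)=\sum_{m=1}^{\kappa+1}\prod_{l'\ne l}\big(m+\pi(t,l')\big)
\]
are positive. Choose distinct primes $p_{t,j}>NL$ such that $p_{t,j}$ does not divide $w_t\prod_l\varrho_{t,l}(\pi_{t,j})$. Only polynomially many primes are excluded, so primes of polynomial size suffice and can be found by trial. By the Chinese remainder theorem, compute positive integers $x_{t,l}$ with
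\[
x_{t,l}\equiv\pi_{t',j}(t,l)\pmod{p_{t',j}}\qquad\text{for all }t',j .
\]
They have polynomially many digits. They are distinct, because $N\ge2$ and so any two labels are separated by some $\pi_{t',j}$. Let $X_t=\{x_{t,l}\}_l$ and $X=\bigcup_tX_t$.

\step2 \emph{The values.} Put
\[
P_t(z)=\prod_{x\in X_t}(z-x),\qquad P=\prod_tP_t,\qquad \Pi_t=\frac P{P_t},\qquad
R_t(z)=\sum_{m=1}^{\kappa+1}\frac{P_t(z)-P_t(-m)}{z+m}.
\]
The polynomial $R_t$ has integer coefficients. Since $L$ is odd, $R_t(x_{t,l})=\sum_m\prod_{l'\ne l}(m+x_{t,l'})$. This number is positive, and it is congruent to $\varrho_{t,l}(\pi_{t,j})$ modulo $p_{t,j}$. Define $c_x=w_tR_t(x)\Pi_t(x)\ne0$ for $x\in X_t$.

For $\varsigma\in\{\pm1\}^N$ let $A_\varsigma=\sum_t\varsigma_tw_tR_t\Pi_t$, so that $A_\varsigma(x)=\varsigma_tc_x$ on $X_t$. With $\Xi(z)=\sum_{m=1}^{\kappa+1}(z+m)^{-1}$ we have $R_t/P_t=\Xi+O(z^{-L-1})$ at infinity. Hence
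\begin{equation}\label{inf}
\frac{A_\varsigma}P=\Big(\sum_t\varsigma_tw_t\Big)\Xi+O(z^{-L-1}).
\end{equation}
If $\sum_t\varsigma_tw_t=0$, then $\deg A_\varsigma\le NL-L-1=J$. This proves (a).

\step3 \emph{The signs are almost constant on each block.} Let $(a,b)$ be as in (b), and write $a(x)=\varsigma(x)c_xb(x)$ with $\varsigma(x)=\pm1$. For these signs the conditions form a rational linear system, so we may take $a$ and $b$ rational. We have $b\ne0$, since $\deg a<NL$. Scale the pair so that $b$ has integer coefficients with greatest common divisor one. If $\deg g\le L-1-\kappa$, then $\deg(ag)\le NL-2$, so $\sum_{x\in X}a(x)g(x)/P'(x)=0$. That is,
\begin{equation}\label{sum}
\sum_tw_t\sum_{x\in X_t}\varsigma(x)\frac{R_t(x)b(x)g(x)}{P_t'(x)}=0 .
\end{equation}

Fix $t$ and $j$, let $p=p_{t,j}$, and let $\{x,x'\}$ be a pair of $\mathcal G_{t,j}$ with $\varsigma(x)\ne\varsigma(x')$. Choose one point $y$ from every other pair of $\mathcal G_{t,j}$, and let $g=\prod_y(z-y)$. Its degree is at most $L/2-1\le L-1-\kappa$.

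A denominator in \eqref{sum} is divisible by $p$ only at the points matched by $\mathcal G_{t,j}$. At a chosen point $y$ the term vanishes. At its partner $y'$, the factor $y'-y$ of the denominator cancels against $g(y')$, and the remaining factors are prime to $p$. So all terms except those at $x$ and $x'$ are $p$-integral, and therefore so is the sum of these two. It equals
\[
\varsigma(x)\,\frac{\chi(x)+\chi(x')}{x-x'},\qquad
\chi(z)=\frac{w_tR_t(z)b(z)g(z)}{\prod_{y\in X_t\setminus\{x,x'\}}(z-y)} .
\]
The numbers $\chi(x)$ and $\chi(x')$ are $p$-integral and congruent modulo $p$, and $p$ divides $x-x'$. Thus $2\chi(x)\equiv0$ modulo $p$. The integers $2$, $w_t$, $R_t(x)$ and $g(x)$ are prime to $p$, so $b(x)\equiv0$ modulo $p$.

Different pairs of $\mathcal G_{t,j}$ have different residues, and $b$ is nonzero modulo $p$. Hence at most $\kappa$ pairs of each matching carry opposite signs. If block $t$ has $n_+$ plus signs and $n_-$ minus signs, summing over its $L$ matchings gives $n_+n_-\le\kappa L$. Since $\max(n_+,n_-)\ge L/2$, we obtain $\min(n_+,n_-)\le2\kappa$.

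\step4 \emph{Conclusion.} Let $\varsigma_t$ be the majority sign in block $t$, and let $S=\sum_t\varsigma_tw_t$. By Step 3, the polynomial $a-A_\varsigma b$ vanishes at all but at most $2N\kappa$ points of $X$. So the rational function
\[
\frac{a-A_\varsigma b}P+S\,\Xi\,b
\]
has a denominator of degree at most $2N\kappa+\kappa+1=L-\kappa$. By \eqref{inf} and the degree bounds on $a$ and $b$, it is $O(z^{\kappa-L-1})$ at infinity. It therefore vanishes identically. Its residue at $-m$ is $Sb(-m)$ for $m=1,\dots,\kappa+1$. Since $b\ne0$ has degree at most $\kappa$, we conclude that $S=0$. This proves (b). \qed

\begin{thebibliography}{99}\small
\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Second edition, Springer, 2006.
\bibitem{BGY} D. Batenkov, G. Goldman and Y. Yomdin. Super-resolution of near-colliding point sources. \emph{Inf. Inference} 10, 2021.
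\bibitem{Bl} G. Blekherman. Typical real ranks of binary forms. \emph{Found. Comput. Math.} 15, 2015.
\bibitem{BS} J. Brian\c con and H. Skoda. Sur la cl\^oture int\'egrale d'un id\'eal de germes de fonctions holomorphes en un point de $\mathbb C^n$. \emph{C. R. Acad. Sci. Paris S\'er. A} 278, 1974.
\bibitem{CKPS} X. Chen, D. M. Kane, E. Price and Z. Song. Fourier-sparse interpolation without a frequency gap. \emph{Proc. FOCS}, 2016.
\bibitem{CO} P. Comon and G. Ottaviani. On the typical rank of real binary forms. \emph{Linear Multilinear Algebra} 60, 2012.
\bibitem{Do} D. L. Donoho. Superresolution via sparsity constraints. \emph{SIAM J. Math. Anal.} 23, 1992.
\bibitem{GGG} V. Gandikota, B. Ghazi and E. Grigorescu. NP-hardness of Reed--Solomon decoding, and the Prouhet--Tarry--Escott problem. \emph{SIAM J. Comput.} 47, 2018.
\bibitem{GSY} G. Goldman, Y. Salman and Y. Yomdin. Accuracy of noisy spike-train reconstruction: a singularity theory point of view. arXiv:1801.02177.
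\bibitem{GRS} O. Goldreich, R. Rubinfeld and M. Sudan. Learning polynomials with queries: the highly noisy case. \emph{SIAM J. Discrete Math.} 13, 2000.
\bibitem{GV} V. Guruswami and A. Vardy. Maximum-likelihood decoding of Reed--Solomon codes is NP-hard. \emph{IEEE Trans. Inform. Theory} 51, 2005.
\bibitem{HL} C. J. Hillar and L.-H. Lim. Most tensor problems are NP-hard. \emph{J. ACM} 60, 2013.
\bibitem{HLL} W. Huang, K. Li and P. Liu. Generalized Hankel/Toeplitz matrix for array signal processing. arXiv:2609.03325.
\bibitem{Ka} R. M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, Plenum, 1972.
\bibitem{LA} P. Liu and H. Ammari. A mathematical theory of super-resolution and two-point resolution. arXiv:2211.15208.
\bibitem{LHA} P. Liu, Y. He and H. Ammari. A mathematical theory of resolution limits for super-resolution of positive sources. arXiv:2211.13541.
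\bibitem{LZ1} P. Liu and H. Zhang. A mathematical theory of computational resolution limit in one dimension. arXiv:1912.05430.
\bibitem{LZ2} P. Liu and H. Zhang. A theory of computational resolution limit for line spectral estimation. arXiv:2003.02917.
\bibitem{Na} B. K. Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.} 24, 1995.
\bibitem{Po} Ch. Pommerenke. On the derivative of a polynomial. \emph{Michigan Math. J.} 6, 1959.
\bibitem{Re} B. Reznick. On the length of binary forms. In \emph{Quadratic and Higher Degree Forms}, Springer, 2013.
\bibitem{ST} E. B. Saff and V. Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.
\bibitem{Sk} H. Skoda. Application des techniques $L^2$ \`a la th\'eorie des id\'eaux d'une alg\`ebre de fonctions holomorphes avec poids. \emph{Ann. Sci. \'Ecole Norm. Sup.} (4) 5, 1972.
\end{thebibliography}

\end{document}
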